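# A short convergence proof for an inertial projective splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the weak convergence of Machado's inexact inertial projective splitting method for two maximal monotone operators in Hilbert spaces. The standing assumptions are the original ones: a solution exists, the stepsizes are bounded above and away from zero, and the coupling between the two proximal steps is suitably bounded. Convergence holds under either a summability condition on the inertial terms or a joint bound on the inertial and relaxation parameters. Both cases follow from one scalar inequality, and the second no longer requires nondecreasing inertial parameters. Under the joint bound, the same inequality gives an $\mathcal O(1/\sqrt k)$ pointwise rate and, for nondecreasing inertial parameters, an $\mathcal O(1/k)$ ergodic rate.

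**Keywords.** projective splitting; inertial algorithms; relative error; weak convergence; complexity.

**AMS Classification:** 47H05, 90C25, 90C30.

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be real Hilbert spaces, let $A:\mathcal Y\rightrightarrows\mathcal Y$ and $B:\mathcal X\rightrightarrows\mathcal X$ be maximal monotone, and let $G:\mathcal X\to\mathcal Y$ be linear and bounded. This paper deals with the inclusion

$$0\in G^*A(Gz)+B(z).\tag{1}$$

*Projective splitting* methods, introduced by Eckstein and Svaiter [11, 12] and extended to linear compositions in [1], solve (1) by successive projections onto half-spaces that contain its primal-dual solutions. *Inertial* methods for monotone inclusions go back to Alvarez and Attouch [2]. Alves, Geremia and Marcavillaca [4] combined the two ideas. Machado [13] then proposed a version for (1) that can process the operators sequentially and allows errors measured by $\varepsilon$-enlargements.

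The main result of [13], stated there as Theorems 4 and 5, is the weak convergence of this method. Its proof embeds the method in the framework of [4] and imports two convergence theorems from there. One rests on the Alvarez–Attouch lemma. The other needs a second energy function, a separate boundedness argument and the study of a quadratic polynomial, following [3]. The proof in [13] also uses an eigenvalue estimate, the maximality of a sum of operators on a product space, and calculus rules for enlargements.

Our goal is to prove the same result directly. The main new step is Lemma 2. We add a discounted sum of the past projection gains to the increment of the squared distance to a solution. The resulting quantity satisfies a first-order recursion, and summing it once gives both convergence theorems. Nothing in this argument compares consecutive inertial parameters, so their monotonicity, assumed in [4, 13], can be dropped. The only outside fact used in the convergence proof is the weak sequential compactness of closed balls in a Hilbert space.

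The other steps are short versions of known arguments. Lemma 1 reformulates an estimate of Solodov and Svaiter [17, Lemma 2]. Taking positive parts in the recursion is the device of [2], and uniqueness of the weak limit is Opial's argument [16]. Cluster points are identified through the description of the solution set as an intersection of half-spaces [1, Proposition 2.2]; related limit arguments appear in [7, 18].

The analysis closest to Lemma 2 is that of Maulén, Fierro and Peypouquet [14, Section 2]. They add a multiple of the last squared step to the same increment, but then pass to a second energy and assume nondecreasing inertia. Attouch and Cabot [6] allow non-monotone inertia under a different condition, which involves an auxiliary sequence built from all later parameters. Bùi [8] derives projective splitting from the warped proximal algorithm. His result involves no enlargements and projects the non-extrapolated iterate, so it does not cover the present method.

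Section 2 contains two elementary lemmas. Section 3 states the algorithm and proves the convergence theorem. Its last subsection, which the convergence proof does not need, derives corrected forms of the complexity bounds of [13].

## 2 Mathematical preliminaries

### 2.1 Notation and basic results

We write $\rightharpoonup$ for weak convergence and $t^+:=\max\{t,0\}$. Let $T$ be a maximal monotone operator with graph $\operatorname{Gr}(T)$. For $\varepsilon\ge0$, its *$\varepsilon$-enlargement* [9] is given by

$$\xi'\in T^\varepsilon(\xi)\iff\langle \xi-x,\,v-\xi'\rangle\le\varepsilon\quad\text{for all }(x,v)\in\operatorname{Gr}(T).$$

We use maximality only in the following form. For every pair $(\xi,\xi')$ there is $(x,v)\in\operatorname{Gr}(T)$ such that

$$\langle \xi-x,\,v-\xi'\rangle\ge0,\quad\text{with strict inequality if }\xi'\notin T(\xi).\tag{2}$$

If $\xi'\notin T(\xi)$, this is the definition of maximality. Otherwise, take $(x,v)=(\xi,\xi')$. In particular, $T^0=T$.

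Given $\sigma\in[0,1)$, we set

$$\kappa:=\frac{1-\sigma^2}{1+\sqrt{1-(1-\sigma^2)^2}}\in(0,1],\qquad\text{so that}\qquad\frac{1-\sigma^2}{2}=\frac{\kappa}{1+\kappa^2}.$$

**Lemma 1.** *Let $u,v$ be vectors in a Hilbert space and let $e\ge0$ satisfy*

$$\|u-v\|^2+2e\le\sigma^2\left(\|u\|^2+\|v\|^2\right).\tag{3}$$

*If $R:=\max\{\|u\|,\|v\|\}$, then $\langle u,v\rangle-e\ge\kappa R^2$ and $e\le\sigma^2R^2$.*

*Proof.* The second bound is immediate. Let $r:=\min\{\|u\|,\|v\|\}$. Expanding the square in (3) gives

$$rR\ \ge\ \langle u,v\rangle-e\ \ge\ \frac{\kappa}{1+\kappa^2}\,(R^2+r^2).$$

Comparing the outer terms, we get $(r-\kappa R)(R-\kappa r)\ge0$, which is impossible if $r<\kappa R$. Hence $r\ge\kappa R$, and the right-hand side above is at least $\kappa R^2$. □

### 2.2 An inertial Fejér inequality

Consider a sequence $\{p^k\}_{k\ge-1}$ in a Hilbert space, with $p^{-1}=p^0$, and numbers $0\le\eta_k\le\eta<1$. For $k\ge0$ define

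$$\overline p^k:=p^k+\eta_k(p^k-p^{k-1}),\qquad\delta_k:=\eta_k(1+\eta_k)\|p^k-p^{k-1}\|^2.\tag{4}$$

For any point $p$, with $h_k:=\|p^k-p\|^2$, expanding the squares gives

$$\|\overline p^k-p\|^2=h_k+\eta_k(h_k-h_{k-1})+\delta_k.\tag{5}$$

**Lemma 2.** *Suppose that a point $p$, a constant $\rho>0$ and numbers $s_k$ satisfy, for all $k\ge0$,*

$$\|p^{k+1}-p\|^2+s_k\le\|\overline p^k-p\|^2,\qquad s_k\ge\rho\,\|p^{k+1}-\overline p^k\|^2.\tag{6}$$

(i) *If $\sum_k\delta_k<\infty$, then $\sum_ks_k<\infty$ and $\lim_k\|p^k-p\|$ exists.*

(ii) *If $\omega:=\dfrac{\eta(1+\eta)}{\rho(1-\eta)^2}<1$, then $\|p^k-p\|\le\|p^0-p\|$ for all $k$, and both $\sum_k\delta_k$ and $\sum_ks_k$ are at most $\|p^0-p\|^2/(1-\omega)$.*

*Proof.* Define

$$t_0:=0,\qquad t_{k+1}:=\eta_kt_k+s_k,\qquad D_k:=h_k-h_{k-1}+t_k.$$

Then $t_{k+1}\ge s_k\ge0$ and $D_0=0$. By (5) and (6),

$$D_{k+1}\le\eta_kD_k+\delta_k,\qquad\text{and hence}\qquad D_{k+1}^+\le\eta D_k^++\delta_k.$$

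Summing the last inequality over $k=0,\dots,n-1$ yields

$$h_n-h_0+\sum_{k=1}^nt_k\ =\ \sum_{k=1}^nD_k\ \le\ \sum_{k=1}^nD_k^+\ \le\ \frac1{1-\eta}\sum_{k=0}^{n-1}\delta_k.\tag{7}$$

(i) By (7), the series $\sum t_k$ and $\sum D_k^+$ converge, and so does $\sum s_k$. The sequence $h_n-\sum_{k\le n}D_k^+$ is nonincreasing and bounded below, so $h_n$ converges.

(ii) Write $p^{k+1}-p^k=\eta_k(p^k-p^{k-1})+(p^{k+1}-\overline p^k)$. The convexity of $\|\cdot\|^2$, with weights $\eta_k$ and $1-\eta_k$, and (6) give

$$\|p^{k+1}-p^k\|^2\le\eta_k\|p^k-p^{k-1}\|^2+\frac{s_k}{\rho(1-\eta)}.$$

By induction, $\rho(1-\eta)\|p^k-p^{k-1}\|^2\le t_k$, and therefore $\delta_k\le(1-\eta)\,\omega\,t_k$. Substituting this into (7), we obtain

$$h_n+(1-\omega)\sum_{k=1}^nt_k\le h_0.$$

The claims follow because $s_k\le t_{k+1}$ and $\delta_k\le t_k$. □

## 3 The inertial projective splitting algorithm

A point $z$ solves (1) exactly when, for some $w$, the pair $(z,w)$ belongs to the *extended solution set*

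$$S_e:=\{(z,w)\in\mathcal X\times\mathcal Y\mid-G^*w\in B(z),\ w\in A(Gz)\}.$$

We give $\mathcal X\times\mathcal Y$ its product inner product and write $p^k=(z^k,w^k)$ and $\overline p^k=(\overline z^k,\overline w^k)$. The following method is Algorithm 2 of [13].

**Algorithm 1.** Fix $p^0=p^{-1}\in\mathcal X\times\mathcal Y$, $\eta,\sigma\in[0,1)$ and $0<\underline\beta<\overline\beta<2$. For $k=0,1,\dots$

1. Pick $\eta_k\in[0,\eta]$ and define $\overline p^k$ by (4).

2. Pick $\lambda_k>0$. Find $x^k$, $\varepsilon_k^x\ge0$ and $b^k\in B^{\varepsilon_k^x}(x^k)$ such that (3) holds for $(u^k,v^k,\lambda_k\varepsilon_k^x)$, where
$$u^k:=\overline z^k-x^k,\qquad v^k:=\lambda_k(b^k+G^*\overline w^k).$$

3. Pick $\mu_k>0$ and $\alpha_k\in\mathbb R$. Find $y^k$, $\varepsilon_k^y\ge0$ and $a^k\in A^{\varepsilon_k^y}(y^k)$ such that (3) holds for $(\tilde u^k,\tilde v^k,\mu_k\varepsilon_k^y)$, where
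$$\tilde u^k:=G\overline z^k-y^k,\qquad\tilde v^k:=\mu_k(a^k-\overline w^k)+\alpha_kGu^k.$$

4. Set $\varepsilon_k:=\varepsilon_k^x+\varepsilon_k^y$, $\ g^k:=(b^k+G^*a^k,\ y^k-Gx^k)$ and $\pi_k:=\varphi_k(\overline p^k)$, where
$$\varphi_k(z,w):=\langle z-x^k,b^k+G^*w\rangle+\langle Gz-y^k,a^k-w\rangle-\varepsilon_k.\tag{8}$$
Stop if $g^k=0$.

5. Pick $\beta_k\in[\underline\beta,\overline\beta]$ and set $\gamma_k:=\pi_k/\|g^k\|^2$ and $p^{k+1}:=\overline p^k-\beta_k\gamma_kg^k$.

**Remark 1.**

(i) The residuals $r^{x,k}$ and $r^{y,k}$ of [13] are $v^k-u^k$ and $\tilde v^k-\tilde u^k$. Thus steps 2 and 3 are the error criteria (21) and (22) of that paper.

(ii) The two terms $\pm\langle Gz,w\rangle$ in (8) cancel, so $\varphi_k$ is affine with gradient $g^k$. By the definition of the enlargements, $\varphi_k\le0$ on $S_e$.

The standing assumptions are those of [13]:

(A1) $S_e\ne\emptyset$;

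(A2) $\lambda_k,\mu_k\in[\underline\lambda,\overline\lambda]$ for all $k$, where $0<\underline\lambda\le\overline\lambda<\infty$;

(A3) $\nu:=\inf_k\left\{\kappa^2\dfrac{\mu_k}{\lambda_k}-\dfrac{\alpha_k^2\|G\|^2}{4}\right\}>0$.

### 3.1 Convergence analysis

We first show that $\pi_k$ controls all the residuals. Define

$$N_k^2:=\|\overline z^k-x^k\|^2+\|b^k+G^*\overline w^k\|^2+\|G\overline z^k-y^k\|^2+\|a^k-\overline w^k\|^2$$

and the constants

$$\zeta:=\frac{\underline\lambda\,\nu}{2\kappa\overline\lambda^2},\qquad K:=\frac{(1+\|G\|^2)(1+6\underline\lambda^{-2})}{\zeta}.$$

**Proposition 1.** *Under* (A2) *and* (A3), *at every iteration,*

$$\|g^k\|^2\le(1+\|G\|^2)N_k^2\le K\pi_k,\qquad\varepsilon_k\le\frac{\sigma^2}{\underline\lambda\zeta}\,\pi_k.\tag{9}$$

*Proof.* Omit the index $k$ and put

$$R:=\max\{\|u\|,\|v\|\},\qquad\tilde R:=\max\{\|\tilde u\|,\|\tilde v\|\},\qquad\theta:=\frac{|\alpha|\,\|G\|}{2\kappa}\sqrt{\frac\lambda\mu}.$$

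By (A3), $\kappa^2(\mu/\lambda)(1-\theta^2)\ge\nu$. Hence $\theta<1$ and $1-\theta\ge(1-\theta^2)/2\ge\zeta\overline\lambda/\kappa$. Lemma 1 and the arithmetic–geometric mean inequality now give

$$\begin{aligned}
\pi&=\frac{\langle u,v\rangle-\lambda\varepsilon^x}{\lambda}+\frac{\langle\tilde u,\tilde v\rangle-\mu\varepsilon^y}{\mu}-\frac\alpha\mu\langle\tilde u,Gu\rangle\\
&\ge\kappa\left(\frac{R^2}{\lambda}+\frac{\tilde R^2}{\mu}-\frac{2\theta R\tilde R}{\sqrt{\lambda\mu}}\right)\ge\kappa(1-\theta)\left(\frac{R^2}{\lambda}+\frac{\tilde R^2}{\mu}\right)\ge\zeta\,(R^2+\tilde R^2).
\end{aligned}$$

Lemma 1 also gives $\varepsilon\le\sigma^2(R^2+\tilde R^2)/\underline\lambda$, which proves the bound on $\varepsilon$.

Since $|\alpha|\|G\|/\mu=2\kappa\theta/\sqrt{\lambda\mu}\le2/\underline\lambda$, the four norms in $N$ are at most $R$, $R/\underline\lambda$, $\tilde R$ and $(\tilde R+2R)/\underline\lambda$, respectively. Thus $N^2\le(1+6\underline\lambda^{-2})(R^2+\tilde R^2)$, which proves the bound on $N$. Finally, the bound on $g$ follows from the Cauchy–Schwarz inequality and

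$$g=\big((b+G^*\overline w)+G^*(a-\overline w),\ G(\overline z-x)-(G\overline z-y)\big).\qquad\square$$

**Remark 2.** If $g^k=0$, then $\varphi_k$ is constant, so $\pi_k=\varphi_k(x^k,a^k)=-\varepsilon_k$. Since $\pi_k\ge0$ by (9), we get $\varepsilon_k=0$, and hence $(x^k,a^k)\in S_e$. As in [13], we assume from now on that the algorithm does not stop.

We can now prove the main theorem. Put $\rho:=2/\overline\beta-1$ and $c:=\underline\beta(2-\overline\beta)$.

**Theorem 1.** *Assume* (A1)–(A3), *and let Algorithm 1 generate infinite sequences. Suppose that either*

$$\sum_{k=0}^\infty\eta_k\|p^k-p^{k-1}\|^2<\infty\tag{10}$$

*or*

$$\frac{\eta(1+\eta)}{(1-\eta)^2}<\frac2{\overline\beta}-1.\tag{11}$$

*Then* (10) *holds, and there is $(z^*,w^*)\in S_e$ such that*

$$z^k,x^k\rightharpoonup z^*,\qquad w^k,a^k\rightharpoonup w^*,\qquad y^k\rightharpoonup Gz^*,\qquad b^k\rightharpoonup-G^*w^*.$$

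*Proof.* Let $s_k:=\beta_k(2-\beta_k)\gamma_k\pi_k$. Since $\langle\overline p^k-p,g^k\rangle=\pi_k-\varphi_k(p)$, step 5 gives, for every $p\in\mathcal X\times\mathcal Y$,

$$\|p^{k+1}-p\|^2+s_k=\|\overline p^k-p\|^2+2\beta_k\gamma_k\varphi_k(p).\tag{12}$$

By (9) and step 5,

$$\gamma_k\ge\frac1K,\qquad s_k\ge\frac cK\,\pi_k,\qquad s_k=\Big(\frac2{\beta_k}-1\Big)\|p^{k+1}-\overline p^k\|^2.\tag{13}$$

Hence (6) holds for every $p\in S_e$. Condition (10) is equivalent to $\sum\delta_k<\infty$, and (11) says that $\omega<1$. So (11) implies (10), by Lemma 2(ii).

By Lemma 2(i), $\|p^k-p\|$ converges for each $p\in S_e$, the sequence $\{p^k\}$ is bounded, and $s_k\to0$. Then (13) and (9) give $N_k\to0$ and $\varepsilon_k\to0$. Also $\|\overline p^k-p^k\|^2\le\delta_k\to0$. Therefore

$$(x^k,b^k,y^k,a^k)-(z^k,-G^*w^k,Gz^k,w^k)\to0.\tag{14}$$

Let $(z^*,w^*)$ be a weak cluster point of $\{p^k\}$. Fix $(x,b)\in\operatorname{Gr}(B)$ and $(y,a)\in\operatorname{Gr}(A)$, and define

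$$\psi(z,w):=\langle z-x,b+G^*w\rangle+\langle Gz-y,a-w\rangle.$$

The inclusions in steps 2 and 3 imply

$$\langle x^k-x,b-b^k\rangle+\langle y^k-y,a-a^k\rangle\le\varepsilon_k.$$

By (14) and boundedness, the left-hand side is $\psi(p^k)+o(1)$. Like $\varphi_k$, the function $\psi$ is continuous and affine, hence weakly continuous. Thus $\psi(z^*,w^*)\le0$.

By (2), we can choose $(x,b)$ and $(y,a)$ so that both terms of $\psi(z^*,w^*)$ are nonnegative, and at least one is positive if $(z^*,w^*)\notin S_e$. Therefore $(z^*,w^*)\in S_e$.

Finally, let $p$ and $p'$ be weak cluster points of $\{p^k\}$. Both lie in $S_e$, so $\|p^k-p\|^2-\|p^k-p'\|^2$ converges, and hence so does $\langle p^k,p-p'\rangle$. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$, so $p=p'$. Thus $p^k\rightharpoonup(z^*,w^*)$, and (14) gives the remaining limits. □

**Remark 3.** The case (10) is Theorem 4 of [13]. Theorem 5 of [13] assumes that $\{\eta_k\}$ is nondecreasing and that, for some $\overline\eta\in(\eta,1)$,

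$$\overline\beta=\frac{2(\overline\eta-1)^2}{2(\overline\eta-1)^2+3\overline\eta-1},\qquad\text{that is,}\qquad\frac2{\overline\beta}-1=\frac{\overline\eta(1+\overline\eta)}{(1-\overline\eta)^2}.$$

Since $t\mapsto t(1+t)/(1-t)^2$ is strictly increasing on $[0,1)$, this implies (11). So Theorem 1 contains both results, and does not need the monotonicity assumption.

### 3.2 Complexity analysis

The complexity bounds printed in [13, Theorems 6 and 7] need a correction, because the term $\|p^0-p^*\|^2$ is missing from the right-hand side of inequality (46) there. As a result, those bounds vanish when $\eta=0$, although the residuals need not. For example, take $\mathcal X=\mathcal Y=\mathbb R$, $A=B=G=I$, $\sigma=\eta=\alpha_k=0$ and $\lambda_k=\mu_k=\beta_k=\overline\beta=1$. Then $g^k=p^k=2^{-k}p^0$.

We prove bounds of the orders stated in [13], using the pointwise and ergodic scheme of [15]; see [5] for an earlier inertial version of that scheme. Under (11), set

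$$d_0:=\inf_{p\in S_e}\|p^0-p\|,\qquad\omega:=\frac{\eta(1+\eta)}{\rho(1-\eta)^2}<1,\qquad\Lambda:=\frac{K}{\sqrt{c(1-\omega)}}.$$

**Theorem 2.** *Assume* (A1)–(A3) *and* (11). *For every $k\ge1$ there is $j\in\{1,\dots,k\}$ such that*

$$\|g^j\|\le\frac{\Lambda d_0}{\sqrt k},\qquad\varepsilon_j^x+\varepsilon_j^y\le\frac{\sigma^2\Lambda^2d_0^2}{\underline\lambda\,\zeta K\,k}.$$

*Proof.* Lemma 2(ii) and (13) give

$$K\sum_{j=0}^\infty\pi_j\le\Lambda^2d_0^2.\tag{15}$$

Choose $j\in\{1,\dots,k\}$ minimizing $\pi_j$ and apply (9). □

For the ergodic bounds, fix $k$ and set $\Gamma_k:=\sum_{l=0}^k\beta_l\gamma_l$. Let $\hat x,\hat b,\hat y,\hat a,\hat g$ be the averages of $x^l,b^l,y^l,a^l,g^l$ over $0\le l\le k$, with weights $\beta_l\gamma_l/\Gamma_k$. In particular, $\hat g=(\hat b+G^*\hat a,\ \hat y-G\hat x)$. Let $\hat\varepsilon^x$ and $\hat\varepsilon^y$ be the corresponding averages of

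$$\varepsilon_l^x+\langle x^l-\hat x,b^l-\hat b\rangle\qquad\text{and}\qquad\varepsilon_l^y+\langle y^l-\hat y,a^l-\hat a\rangle.$$

The ergodic result of [13] concerns constant $\eta_k$. Nondecreasing parameters suffice.

**Theorem 3.** *Assume* (A1)–(A3) *and* (11), *and let $\{\eta_k\}$ be nondecreasing. For every $k\ge0$ we have $\hat\varepsilon^x,\hat\varepsilon^y\ge0$, $\ \hat b\in B^{\hat\varepsilon^x}(\hat x)$, $\ \hat a\in A^{\hat\varepsilon^y}(\hat y)$, and*

$$\|\hat g\|\le\frac{2(1+\eta)Kd_0}{\underline\beta\,(k+1)},\qquad\hat\varepsilon^x+\hat\varepsilon^y\le\frac{Kd_0^2}{\underline\beta\,(k+1)}\left[(4+\Lambda)^2+\frac1{2(1-\omega)}\right].$$

*Proof.* The inclusions are the transportation formula [10]. Indeed, for $(x,b)\in\operatorname{Gr}(B)$, averaging $\langle x^l-x,b-b^l\rangle\le\varepsilon_l^x$ gives $\langle\hat x-x,b-\hat b\rangle\le\hat\varepsilon^x$, and (2) then shows that $\hat\varepsilon^x\ge0$. The same argument applies to $A$.

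Fix $p\in S_e$ and let $d:=\|p^0-p\|$. By Lemma 2(ii), $\|p^l-p\|\le d$ for all $l$. By (13), $\Gamma_k\ge(k+1)\underline\beta/K$. With $\eta_{-1}:=0$, any scalars or vectors $f_l$ satisfy

$$\sum_{l=0}^k\eta_l(f_l-f_{l-1})=\sum_{l=0}^k(\eta_l-\eta_{l-1})(f_k-f_{l-1}).\tag{16}$$

The coefficients on the right are nonnegative and sum to at most $\eta$. Taking $f_l=p^l$, we obtain

$$\Gamma_k\|\hat g\|=\Big\|p^0-p^{k+1}+\sum_{l=0}^k\eta_l(p^l-p^{l-1})\Big\|\le2(1+\eta)d.$$

Next, let $q:=(\hat x,\hat a)$ and $H_l:=\|p^l-q\|^2$. Since $x^l-\hat x$ and $a^l-\hat a$ have average zero, (8) shows that $\hat\varepsilon^x+\hat\varepsilon^y$ is the average of $-\varphi_l(q)$. Using (12) and (5) at the point $q$, and (16) with $f_l=H_l$, we get

$$2\Gamma_k(\hat\varepsilon^x+\hat\varepsilon^y)\le\sum_{l=0}^k\left(\|\overline p^l-q\|^2-H_{l+1}\right)\le H_0+\eta H_k+\sum_{l=0}^k\delta_l.$$

The last sum is at most $d^2/(1-\omega)$, by Lemma 2(ii). Moreover, $\|\overline p^l-p\|\le3d$, while (9) and (15) give $\|(x^l,a^l)-\overline p^l\|\le N_l\le\Lambda d$. Averaging yields $\|q-p\|\le(3+\Lambda)d$, so $H_0$ and $H_k$ are at most $(4+\Lambda)^2d^2$. To conclude, divide both estimates by $\Gamma_k$ and take the infimum over $p\in S_e$. □

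## References

[1] Alotaibi, A., Combettes, P.L., Shahzad, N.: Solving coupled composite monotone inclusions by successive Fejér approximations of their Kuhn–Tucker set. SIAM J. Optim. 24(4), 2076–2095 (2014)

[2] Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. 9(1–2), 3–11 (2001)

[3] Alves, M.M., Eckstein, J., Geremia, M., Melo, J.G.: Relative-error inertial-relaxed inexact versions of Douglas-Rachford and ADMM splitting algorithms. Comput. Optim. Appl. 75, 389–422 (2020)

[4] Alves, M.M., Geremia, M., Marcavillaca, R.T.: A relative-error inertial-relaxed inexact projective splitting algorithm. arXiv:2002.07878 (2020)

[5] Alves, M.M., Marcavillaca, R.T.: On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. arXiv:1812.02138 (2018)

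[6] Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. 184, 243–287 (2020)

[7] Bauschke, H.H.: A note on the paper by Eckstein and Svaiter on "General projective splitting methods for sums of maximal monotone operators". SIAM J. Control Optim. 48(4), 2513–2515 (2009)

[8] Bùi, M.N.: Projective splitting as a warped proximal algorithm. arXiv:2106.02661 (2021)

[9] Burachik, R.S., Iusem, A.N., Svaiter, B.F.: Enlargement of monotone operators with applications to variational inequalities. Set-Valued Anal. 5(2), 159–180 (1997)

[10] Burachik, R.S., Svaiter, B.F.: ε-enlargements of maximal monotone operators in Banach spaces. Set-Valued Anal. 7(2), 117–132 (1999)

[11] Eckstein, J., Svaiter, B.F.: A family of projective splitting methods for the sum of two maximal monotone operators. Math. Program. 111(1–2), 173–199 (2008)

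[12] Eckstein, J., Svaiter, B.F.: General projective splitting methods for sums of maximal monotone operators. SIAM J. Control Optim. 48(2), 787–811 (2009)

[13] Machado, M.P.: An inertial projective splitting method for the sum of two maximal monotone operators. Preprint, Optimization Online (2024)

[14] Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii-Mann iterations. arXiv:2210.03791 (2022)

[15] Monteiro, R.D.C., Svaiter, B.F.: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim. 20(6), 2755–2787 (2010)

[16] Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. 73, 591–597 (1967)

[17] Solodov, M.V., Svaiter, B.F.: A unified framework for some inexact proximal point algorithms. Numer. Funct. Anal. Optim. 22(7–8), 1013–1035 (2001)

[18] Svaiter, B.F.: On weak convergence of the Douglas–Rachford method. SIAM J. Control Optim. 49(1), 280–287 (2011)
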